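# Horizon-Free Regret for Bandits With High-Dimensional Sparse Relevant User Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recommendation when the click probability of each of $M$ items depends on $s$ out of $d$ binary user features. We propose PSB, a learning method that weighs what a recommendation would reveal against the regret it would cause. With high probability, its regret over an infinite horizon is bounded in terms of the best exploration design for the instance at hand. The result holds for general model classes, adversarial item availability and tied items. PSB knows neither the user distribution nor the gap, and it keeps a $\sqrt T$ guarantee. For the logistic model of [Chi et al., 2019], the bound is polynomial in $s$, logarithmic in $d$ and free of the horizon. Two lower bounds show that its main term is necessary.

## 1 INTRODUCTION

An online service usually records many attributes of each visitor, although only a few affect the response to any one product. Which attributes matter has to be learned by making recommendations. The price of this information varies. Showing an item to a visitor who nearly prefers it costs little, while showing it to a visitor with a much better option costs a lot.

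[Chi et al., 2019] model the problem with one sparse logistic regression per item. Their method, HSB, selects features, clusters users by the selected features, and runs a bandit on the clusters. Suppose the users are i.i.d. with a nonsingular second-moment matrix. Their main theorem says that, with probability $1-\delta-M\delta_2$ and for all large $T$, the regret is at most

$$2^{K}M\Big(3\Delta_M+\frac{16}{\Delta_m}\log\frac{2^{K+1}M}{\Delta_m\delta}\Big)+T_{\delta_2,d,b}+d\,T^{1/b}.\tag{1}$$

Here $K\le Ms$ counts the features relevant to some item, $b>2$ is a parameter, and $\Delta_m,\Delta_M$ are the smallest and largest nonzero differences between click probabilities. The first term is exponential in $K$ and the second is not quantified. The third is linear in $d$, and although its growth in $T$ can be slowed, it must diverge. Thus (1) does not say how much it costs not to know the relevant features.

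We address this question with PSB (Price-Sensitive Bandit). An *exploration design* specifies how often each item is shown to each kind of user. Our main result, Theorem 2, bounds the total regret of PSB by the value of the best sufficiently informative design, and it needs no eigenvalue assumption.

For the logistic model, the theorem has the following consequence. Suppose that, for each item, the users on whom it loses at most $\rho$ have well-conditioned features. For bounded coefficients and gap $\Delta\le\rho$, the regret at every horizon is at most of order

$$\Big(\frac{Ms\rho}{\Delta^2}+\frac{M^2}{\Delta}\Big)\Big(s\log d+\log\frac1\delta\Big),\tag{2}$$

up to powers of $\log(Ms/\Delta)+\log\log(d/\delta)$. The setting of (1) is the case $\rho=\Delta_M$. PSB attains (2) for every valid $\rho$ without tuning. In high dimensions the first term is optimal jointly in $M,s,d,\Delta,\rho$ and $\delta$, up to the same factors (Theorem 3).

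These results are statistical. PSB sums over nets of the model class and is not computationally efficient. We do not know whether the term $M^2/\Delta$ is necessary, and we do not claim optimal dependence on the eigenvalue or on the curvature of the link.

### 1.1 RELATED WORK

Gap-dependent bounds that ask nothing of the contexts are polynomial in the dimension. They are of order $sd/\Delta$ for known sparsity [Abbasi-Yadkori et al., 2012] and $d^2/\Delta$ in [Zhang et al., 2023]; [Jin et al., 2024] treat unknown sparsity. For general classes, the bounds of [Wu et al., 2023] and [Foster et al., 2020] scale with the eluder dimension and a disagreement coefficient, respectively. Both can be of order $d$ for sparse classes. Such bounds may be smaller than (2) when $d$ is small.

Lasso-type methods obtain logarithmic dependence on $d$ and $T$ by assuming well-conditioned features on the rounds where an item is optimal [Bastani and Bayati, 2020, Wang et al., 2018, Lee et al., 2025]. Under a uniform gap, the main theorem of [Lee et al., 2025] is horizon-free and pays for order $s^2\Delta^{-2}\log(d/\delta)$ forced rounds. The analogous hypothesis here is $\rho=\Delta$, for which (2) scales as $1/\Delta$.

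Closest to our work are methods that track the allocation of [Graves and Lai, 1997]. [Tirinzoni et al., 2020] treat linear contextual bandits, with lower-order terms that grow with the number of contexts, which may be $2^d$ here. [Wagenmaker and Foster, 2023] treat general classes, with lower-order terms polynomial in the problem parameters. Both attain the sharp coefficient of $\log T$ in expected regret, which we do not attempt. Both require unique optimal actions and a stationary environment. Theorem 2 is a horizon-free, high-probability bound that allows ties and adversarial availability.

Several ingredients are borrowed. Our design problem is a variant of the bounded allocation program of [Tirinzoni et al., 2020], and solving such programs by online learning appears there and in [Degenne et al., 2020]. Inverse gap weighting is due to [Abe and Long, 1999, Foster and Rakhlin, 2020], and [Slivkins et al., 2023] apply it to Lagrangian rewards. We also use the covering potential of [Plotkin et al., 1995] and testing by betting [Shafer, 2021]. Theorem 3 builds on the informative but costly observations of [Hao et al., 2020, Hao et al., 2022], and Theorem 4 adapts the argument of [Lattimore and Szepesvári, 2017].

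## 2 Learning Model, Exploration Designs, and Statistical Tools

### 2.1 Learning Model

There is a known user set $\mathcal U\subset\{0,1\}^d$ and there are $M\ge2$ items. In round $t$ the learner receives a menu $C_t$ of available items and a user $x_t\in\mathcal U$. It shows an item $a_t\in C_t$ and observes $y_t\in\{0,1\}$, whose mean is $f_{a_t}(x_t)$. The regret is

$$R_T=\sum_{t\le T}r_t,\qquad r_t=\max_{j\in C_t}f_j(x_t)-f_{a_t}(x_t).$$

The items are partitioned into $m$ known *blocks* of equal size, and each menu is a nonempty union of blocks. Taking $m=M$ allows arbitrary menus, as in [Chi et al., 2019]. Taking $m=1$ gives a fixed menu.

The *gap* is any number $\Delta\in(0,1]$ such that, almost surely, each available item in each round has regret either $0$ or at least $\Delta$. One may always take $\Delta=\Delta_m$. Several items may be optimal at once.

The functions $f_j$ belong to a known class $\mathcal F\subset[0,1]^{\mathcal U}$. For $N=2,4,8,\dots$ we fix a $1/N$-net $\mathcal G_N\subset\mathcal F$ in the supremum norm. Our main example is the *logistic class*

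$$\{x\mapsto\sigma(\beta^\top x):\ \|\beta\|_0\le s,\ \|\beta\|_1\le B\},\qquad \sigma(z)=\frac{e^z}{1+e^z},$$

for which we put $\kappa=1/\sigma'(B)$. Covering an $\ell_1$ ball on each support gives $\log|\mathcal G_N|\le s\log(ed(1+B)/s)+s\log N$.

We write $\lesssim$ for inequality up to an absolute constant.

### 2.2 Exploration Designs

Let $P$ be the distribution of the users. For an item $j$ in block $I$, define

$$\Delta_j(x)=\max_{i\le M}f_i(x)-f_j(x),\qquad \Gamma_j(x)=\max\Big\{\Delta,\ \max_{i\in I}f_i(x)-f_j(x)\Big\}.$$

The first bounds the price of showing $j$ to $x$. The second is the accuracy to which $f_j(x)$ must be learned.

A *design* is a family of weights $w_j:\mathcal U\to[0,\infty)$. It is *admissible* if, for all $j$ and all $g,g'\in\mathcal F$,

$$|g(u)-g'(u)|>\frac{\Gamma_j(u)}{16}\text{ for some }u\in\mathcal U\quad\Longrightarrow\quad E_P\big[w_j(g-g')^2\big]\ge1.\tag{3}$$

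With maxima taken over blocks $I$, put

$$\operatorname{cost}(w)=\max_I\sum_{j\in I}E_P[w_j\Delta_j],\qquad \|w\|=\max_I\max_{x}\sum_{j\in I}w_j(x),$$

$$\mathfrak C=\inf_{w\text{ admissible}}\Big\{m\operatorname{cost}(w)+M\sqrt{m\|w\|}\Big\}.\tag{4}$$

The first term in (4) is the regret of carrying out the design. Carrying it out takes about $\|w\|$ rounds per block, and the second term is the square-root regret suffered during that wait. The learner is not given $\mathfrak C$ or any design.

### 2.3 Statistical Tools

**Martingale Bounds**

Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$. Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Let $\xi_t=y_t-f_{a_t}(x_t)$, and let $h_t$ be determined before $y_t$. Each of the following holds for all partial sums with probability at least $1-\alpha$:

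$$\sum X_t\le2\sum\bar X_t+\log\frac1\alpha,\qquad \sum\bar X_t\le2\sum X_t+2\log\frac1\alpha,\tag{5}$$

$$2\sum h_t\xi_t\le\frac12\sum h_t^2+\log\frac1\alpha.\tag{6}$$

To see this, apply Ville's inequality to the exponentials of $\sum(X_t-2\bar X_t)$, $\sum(\bar X_t/2-X_t)$ and $\sum(2h_t\xi_t-h_t^2/2)$.

**Online Regression**

For a finite class $\mathcal G$ of $[0,1]$-valued functions, the *exponentially weighted forecaster* averages its members with weights proportional to $\exp(-\frac12\,\text{past squared loss})$. On any sequence with outcomes in $[0,1]$, its cumulative squared loss exceeds that of any $g\in\mathcal G$ by at most $2\log|\mathcal G|$ [Cesa-Bianchi and Lugosi, 2006, Section 3.3].

**Inverse Gap Weighting**

Given scores $\hat v_j$ on a menu and $\gamma>0$, let $d_j=\max_i\hat v_i-\hat v_j$. Put $p_j=1/(\nu+\gamma d_j)$, with $\nu\in[1,M]$ chosen so that $\sum p_j=1$. For any vector $v$, writing $e=\hat v-v$, we have

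$$\max_jv_j-\sum_jp_jv_j\le\frac{2M}\gamma+\gamma\sum_jp_je_j^2.\tag{7}$$

Indeed, if $i$ maximizes $v$, the left side equals $\sum p_jd_j+\sum p_je_j-e_i-d_i$. The first sum is at most $(M-1)/\gamma$, and the second is at most $\frac\gamma2\sum p_je_j^2+\frac1{2\gamma}$. Finally, $-e_i\le\frac\gamma2p_ie_i^2+\frac{\nu}{2\gamma}+\frac{d_i}2$.

## 3 Price-Sensitive Bandit

PSB has two parts. One learns the click probabilities to a target accuracy at low cost. The other decides whether a finer accuracy is needed.

Fix $\delta\in(0,1)$, and numbers $H\ge0$ and $D\ge1$ with $\log|\mathcal G_N|\le H+D\log N$. Put

$$\Lambda(z)=H+D\log z+\log(16Mz/\delta),\qquad \epsilon_k=2^{-k}.$$

**Clustering Users and Pricing Information**

PSB keeps a target level $k$ and a level $k_I\le k$ for each block. Block $I$ is *pending* if $k_I<k$. Each item $j$ has an estimate $\bar f_j$ and a cluster $\mathcal U_j$ of users for whom it may still be the best item of its block.

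A round is a *learning round* if its menu contains a pending block, and a *test round* otherwise. Time is divided into epochs of sizes $N=2,4,8,\dots$. The data of an epoch are its learning rounds, of which there are at most $N$. In the current epoch, set

$$\ell_N=\log_2N,\qquad\gamma=\sqrt{N/\Lambda(N)},\qquad\eta=\frac{M\gamma}{m\ell_N}.$$

Let $\hat f_j$ be the exponentially weighted forecaster over $\mathcal G_N$, run on the epoch's data for item $j$. Let $V_j(g,g')$ be the sum of $(g(x_t)-g'(x_t))^2$ over the same data.

For a pending block $I$, put $q=k_I+1$. The pairs that must be told apart are

$$\mathcal T_I=\Big\{(j,g,g'):\ j\in I,\ g,g'\in\mathcal G_N,\ |g(u)-g'(u)|>\epsilon_q/2\text{ for some }u\in\mathcal U_j\Big\}.$$

Define a potential and a bonus by

$$\Phi_I=\sum_{(j,g,g')\in\mathcal T_I}e^{-V_j(g,g')},\qquad b_j(x)=\sum_{g,g':\,(j,g,g')\in\mathcal T_I}\frac{e^{-V_j(g,g')}}{\Phi_I}\big(g(x)-g'(x)\big)^2.\tag{8}$$

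Items in other blocks have $b_j=0$. In all cases $0\le b_j\le1$.

When $\Phi_I<e^{-4\Lambda(N)}$, block $I$ is *promoted*. This sets $k_I=q$ and, for each $j\in I$, replaces $\bar f_j$ by a least squares fit in $\mathcal G_N$ to the epoch's data for $j$. The clusters of the block are then updated simultaneously:

$$\mathcal U_j\leftarrow\Big\{u\in\mathcal U_j:\ \bar f_j(u)\ge\max_{i\in I:\,u\in\mathcal U_i}\bar f_i(u)-2\epsilon_q\Big\}.$$

**Testing for Ties**

In a test round, consider the available items whose clusters contain $x_t$. The *candidates* $S_t$ are those among them whose estimate $\bar f_j(x_t)$ is within $2\epsilon_k$ of the largest. PSB shows a uniformly random candidate.

Raising $k$ whenever there are two candidates would cause endless exploration if two items are tied. PSB therefore raises $k$ only on evidence that some candidates differ. There is one bettor for each $n=2,4,8,\dots$ and each $\mathbf g=(g_1,\dots,g_M)\in\mathcal G_n^M$. Let $i^+$ and $i^-$ maximize and minimize $g_j(x_t)$ over $S_t$. In a test round, the bettor's wealth $W_{n,\mathbf g}$ is multiplied by

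$$1+\frac{z_t}4\big(\mathbf 1_{a_t=i^+}-\mathbf 1_{a_t=i^-}\big)y_t,\qquad z_t=\min\Big\{4\epsilon_k,\ \big(g_{i^+}(x_t)-g_{i^-}(x_t)-2/n\big)_+\Big\}.\tag{9}$$

All wealths start at $1$ at each level. The test statistic and its threshold are

$$W=\sum_{n}\sum_{\mathbf g}\frac{W_{n,\mathbf g}}{n|\mathcal G_n|^M},\qquad\tau_k=\frac{2^{k+3}}\delta.$$

**Algorithm 1** Price-Sensitive Bandit

Start with $k=0$, $N=2$, and $k_I=0$, $\mathcal U_j=\mathcal U$, $\bar f_j\equiv1/2$ for all $I$ and $j$. For $t=1,2,\dots$:

1. While some pending block has $\Phi_I<e^{-4\Lambda(N)}$, promote it.
2. Receive $C_t$ and $x_t$.
3. In a learning round, draw $a_t$ by inverse gap weighting with parameter $\gamma$ and scores $\hat f_j(x_t)+\eta b_j(x_t)$. Add the round to the epoch's data.
4. In a test round, draw $a_t$ uniformly from $S_t$ and update $W$. If $W\ge\tau_k$, increase $k$ by one and reset the wealths.
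5. If the epoch has $N$ learning rounds, or if $N<2^{k+1}$, double $N$ and start a new epoch with no data.

At the start of every round, $N\ge2^{k+1}$.

## 4 Regret Analysis

We first show that PSB never seeks much more accuracy than the gap requires. We then bound the regret and examine how sharp the bound is.

**Condition 1.** Each $f_j$ lies in $\mathcal F$, and $\log|\mathcal G_N|\le H+D\log N$. Given the past and $(C_t,x_t,a_t)$, the payoff $y_t$ is Bernoulli with mean $f_{a_t}(x_t)$.

**Condition 2.** The menu $C_t$ may depend arbitrarily on the past. Given the past and $C_t$, the user $x_t$ has a fixed unknown distribution $P$.

Thus the menu is chosen without seeing the current user. Without this ordering, logarithmic dependence on $d$ is impossible (Remark 2).

**Theorem 1.** *Under Conditions 1 and 2, with probability at least $1-\delta$, the following hold at all times.*

*(i) If $j\in I$, then $\mathcal U_j$ contains every user for whom $j$ is best in $I$. On $\mathcal U_j$ we have $|\bar f_j-f_j|\le\epsilon_{k_I}$ and $\max_{i\in I}f_i-f_j\le4\epsilon_{k_I}$.*

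*(ii) In a test round, every optimal item is a candidate, and every candidate has regret at most $4\epsilon_k$.*

*(iii) $2^k\le8/\Delta$.*

For the regret bound, put

$$z_*=2+\Lambda(2)+\mathfrak C+1/\Delta,\qquad\ell=\log z_*,\qquad L=\Lambda(z_*).$$

**Theorem 2.** *Under Conditions 1 and 2, with probability at least $1-\delta$, PSB satisfies, for all $T\ge1$,*

$$R_T\lesssim\min\Big\{\ell L\Big(\mathfrak C+\frac{M^2}\Delta\Big),\ \ M\sqrt{T\,\Lambda(4T)\log(4T)}\Big\}.\tag{10}$$

The first bound does not involve $T$. It remains true if $\mathfrak C$ is replaced throughout by an upper bound, as we do in the corollaries.

For the logistic class, $L\lesssim s\log(ed(1+B)/s)+s\ell+\log(M/\delta)$. Define

$$\lambda(\rho)=\min_j\ \min_{\|h\|_2=1,\ \|h\|_0\le2s}E_P\big[(h^\top x)^2\,\mathbf 1_{\Delta_j(x)\le\rho}\big].$$

**Corollary 1.** *For the logistic class and any block structure, on the event of Theorem 2,*

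$$R_\infty\lesssim\ell L\Big(\frac{\kappa^2Ms\rho}{\lambda(\rho)\Delta^2}+\frac{M^2}\Delta\Big)\qquad\text{for every }\rho\in[\Delta,1].$$

Since $\lambda(\Delta_M)\ge\lambda_{\min}(E_P[xx^\top])$, this is an explicit finite replacement for all three terms of (1). If $\Delta$ and $\lambda(1)$ were known, exploring for a fixed time would handle the case $\rho=1$. PSB handles every $\rho$ at once without this knowledge, and it keeps the second bound in (10).

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $M\ge2$, $s\ge3$, $\delta\le1/4$, $64\Delta\le\rho\le1$ and $d\ge(Ms/\Delta)^{c_0}$. There are a distribution $P$ with $E_P[xx^\top]$ nonsingular and a finite family of logistic instances with $B=2$, a fixed menu, gap $\Delta$ and $\lambda(\rho)\ge1/40$, such that the following holds. If an algorithm has $\Pr(R_\infty\le\bar R)\ge1-\delta$ on every instance of the family, then*

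$$\bar R\gtrsim\frac{Ms\rho}{\Delta^2}\cdot\frac{s\log d+\log(1/\delta)}{\log(s\log d)}.$$

This applies even to algorithms that know $P$, $\Delta$ and $\rho$. On this family, Corollary 1 is optimal up to powers of $\ell$ whenever $M\le s\rho/\Delta$. For $\rho=1$, the restriction on $M$ disappears if the gap is known (Remark 1).

The cost term of (4) is also necessary instance by instance, for algorithms that are reliable on a larger class.

**Theorem 4.** *Fix a logistic instance with a fixed menu and $P(u)>0$ for all $u\in\mathcal U$, and let $\delta\le1/4$. Suppose an algorithm has $\Pr(R_\infty<\infty)\ge1-\delta$ under $P$ for all $3s$-sparse coefficient vectors of any norm. If $\Pr(R_\infty\le\bar R)\ge1-\delta$ on the given instance, then*

$$\bar R\ge\frac{\log(1/\delta)}{128\kappa^4}\ \inf_{w\text{ admissible}}\operatorname{cost}(w).$$

## 5 Examples

We report no experiments. Instead we evaluate (10) for independent fair features, which is how [Chi et al., 2019] generate their artificial users. In this section $P$ is uniform on $\{0,1\}^d$.

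### 5.1 Logistic Preferences

An item may be optimal for no user, so Corollary 1 may need a large $\rho$. A better design still gives the rate $1/\Delta$.

**Corollary 2.** *For the logistic class with a fixed menu and $K$ relevant features in total, on the event of Theorem 2,*

$$R_\infty\lesssim\frac{\ell L}\Delta\Big(\kappa^2M(K+s)+\kappa M^{3/2}\sqrt{(K+s)2^K}+M^2\Big).$$

This has the same dependence on the gap as the first term of (1), with $2^{K/2}$ in place of $2^K$. It already includes the whole cost of not knowing the relevant features.

### 5.2 Preferences Without a Logistic Model

Let $\mathcal F$ consist of all $[0,1]$-valued functions of at most $s$ features. Rounding their values shows that we may take $H=s\log(ed/s)$ and $D=2^s$.

**Corollary 3.** *For this class and any block structure, on the event of Theorem 2,*

$$R_\infty\lesssim\ell L\Big(\frac{M2^s}{\Delta^2}+\frac{M^2}\Delta\Big).$$

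Neither $K$ nor $\kappa$ appears.

## References

[Abbasi-Yadkori et al., 2012] Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. In *Proc. AISTATS*.

[Abe and Long, 1999] Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. In *Proc. ICML*.

[Baraniuk et al., 2008] Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28.

[Bastani and Bayati, 2020] Bastani, H. and Bayati, M. (2020). Online decision making with high-dimensional covariates. *Operations Research*, 68.

[Cesa-Bianchi and Lugosi, 2006] Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

[Chi et al., 2019] Chi, C. M., Lin, H. T., and Ing, C. K. (2019). Online clustering of bandits with high-dimensional sparse relevant user features. In *Proc. AISTATS*.

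[Degenne et al., 2020] Degenne, R., Shao, H., and Koolen, W. (2020). Structure adaptive algorithms for stochastic bandits. In *Proc. ICML*.

[Foster and Rakhlin, 2020] Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *Proc. ICML*.

[Foster et al., 2020] Foster, D. J., Rakhlin, A., Simchi-Levi, D., and Xu, Y. (2020). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104.

[Graves and Lai, 1997] Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35.

[Hao et al., 2020] Hao, B., Lattimore, T., and Wang, M. (2020). High-dimensional sparse linear bandits. In *Proc. NeurIPS*.

[Hao et al., 2022] Hao, B., Lattimore, T., and Qin, C. (2022). Contextual information-directed sampling. In *Proc. ICML*.

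[Jin et al., 2024] Jin, T., Jang, K., and Cesa-Bianchi, N. (2024). Sparsity-agnostic linear bandits with adaptive adversaries. arXiv:2406.01192.

[Kiefer and Wolfowitz, 1960] Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12.

[Lattimore and Szepesvári, 2017] Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *Proc. AISTATS*.

[Lee et al., 2025] Lee, H., Hwang, T., and Oh, M. (2025). Lasso bandit with compatibility condition on optimal arm. In *Proc. ICLR*.

[Plotkin et al., 1995] Plotkin, S. A., Shmoys, D. B., and Tardos, É. (1995). Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20.

[Shafer, 2021] Shafer, G. (2021). Testing by betting: A strategy for statistical and scientific communication. *Journal of the Royal Statistical Society A*, 184.

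[Slivkins et al., 2023] Slivkins, A., Sankararaman, K. A., and Foster, D. J. (2023). Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. In *Proc. COLT*.

[Tirinzoni et al., 2020] Tirinzoni, A., Pirotta, M., Restelli, M., and Lazaric, A. (2020). An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. In *Proc. NeurIPS*.

[Wagenmaker and Foster, 2023] Wagenmaker, A. and Foster, D. J. (2023). Instance-optimality in interactive decision making: Toward a non-asymptotic theory. arXiv:2304.12466.

[Wang et al., 2018] Wang, X., Wei, M., and Yao, T. (2018). Minimax concave penalized multi-armed bandit model with high-dimensional covariates. In *Proc. ICML*.

[Wu et al., 2023] Wu, Y., He, J., and Gu, Q. (2023). Uniform-PAC guarantees for model-based RL with bounded eluder dimension. arXiv:2305.08350.

[Zhang et al., 2023] Zhang, W., He, J., Fan, Z., and Gu, Q. (2023). On the interplay between misspecification and sub-optimality gap in linear contextual bandits. arXiv:2303.09390.

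## A Appendix

### A.1 Proof of Theorems 1 and 2

We state two lemmas, deduce the theorems, and then prove the lemmas.

**Notation.** In the epoch of size $N$, write $\Lambda=\Lambda(N)$ and $\delta_N=\delta/(16N)$. Then $\Lambda\ge\log(M|\mathcal G_N|/\delta_N)$, $\Lambda\ge4$, and

$$M\sqrt{N\Lambda}=M\gamma\Lambda=\eta m\ell_N\Lambda.\tag{11}$$

Fix $g_j^\circ\in\mathcal G_N$ within $1/N$ of $f_j$. The *surplus* of a learning round is

$$Z_t=\max_{j\in C_t}\big(f_j(x_t)+\eta b_j(x_t)\big)-\max_{j\in C_t}f_j(x_t)\in[0,\eta].$$

Let $E_t$ denote expectation given the past and $C_t$. This conditioning fixes the type of round $t$ and the functions $b_j$. In a test round, let $\psi_t=\max_{j\in S_t}f_j(x_t)-\min_{j\in S_t}f_j(x_t)$.

**Lemma 1.** *With probability at least $1-6\delta_N$, the following hold in the epoch of size $N$, with sums taken over its learning rounds.*

*(i) At all times, every least squares fit $g$ for any item $j$ satisfies $V_j(g,g_j^\circ)\le4\Lambda$.*

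*(ii) $\sum r_t\le83M\sqrt{N\Lambda}$.*

*(iii) $\sum E_tZ_t\le84M\sqrt{N\Lambda}$.*

**Lemma 2.** *Level $k$ cannot end in fewer than $2^k$ test rounds. With probability at least $1-\delta/2$, the following hold for the test rounds of every level $k$.*

*(i) As long as all $\psi_t=0$, we have $W<\tau_k$.*

*(ii) If all $\psi_t\le4\epsilon_k$, then $\sum(\psi_t-4/n)_+^2\le24M^2\Lambda(n)$ for every power of two $n\ge\max\{2,2^{k-1}\}$.*

The failure probabilities add up to at most $6\delta/16+\delta/2<\delta$. We prove both theorems on the event that all these conclusions hold.

*Proof of Theorem 1.* Part (i) holds initially. Consider a promotion of $I$ to level $q\le k$. Since $\Phi_I<e^{-4\Lambda}$, every triple in $\mathcal T_I$ has $V_j(g,g')>4\Lambda$. By Lemma 1(i), the new estimate satisfies $(j,\bar f_j,g_j^\circ)\notin\mathcal T_I$. Hence, on the old cluster $\mathcal U_j$,

$$|\bar f_j-f_j|\le\epsilon_q/2+1/N\le\epsilon_q.$$

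An item that is best in $I$ at $u$ has $u$ in its old cluster, by induction. Its estimate is within $2\epsilon_q$ of the largest, so it keeps $u$. Comparing with this item shows that any item which keeps $u$ is within $4\epsilon_q$ of the best. This proves (i).

In a test round all available blocks have level $k$, and an optimal item is best in its own block. The same comparison gives (ii).

If $4\epsilon_k<\Delta$, then by (ii) all candidates are optimal, so $\psi_t=0$ throughout level $k$. By Lemma 2(i) this level never ends. A level $k\ge1$ is therefore reached only if $\Delta\le4\epsilon_{k-1}$, which is (iii). □

*Proof of Theorem 2.* Call an epoch *complete* if it has $N$ learning rounds. An epoch that does not follow a complete one has size $2^{k+1}$ for a level $k$ that has been reached.

**Step 1: an admissible design forces a surplus.** Let $w$ be admissible. In a learning round, choose a pending block $I\subset C_t$ and put $q=k_I+1\le k$. By Theorem 1(iii), $\Delta\le8\epsilon_q$. Together with Theorem 1(i), this gives $\Gamma_j\le8\epsilon_q$ on $\mathcal U_j$ for $j\in I$. So every triple in $\mathcal T_I$ satisfies the premise of (3). Averaging (3) with the weights in (8) gives

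$$\sum_{j\in I}E_P[w_jb_j]\ge1.$$

For each $j\in I$ we have $Z_t\ge\eta b_j(x_t)-\Delta_j(x_t)$. Since also $Z_t\ge0$,

$$\|w\|Z_t\ge\sum_{j\in I}w_j(x_t)\big(\eta b_j(x_t)-\Delta_j(x_t)\big).$$

By Condition 2, $\|w\|E_tZ_t\ge\eta-\operatorname{cost}(w)$.

**Step 2: large epochs are never complete.** In a complete epoch, Step 1, Lemma 1(iii) and (11) give

$$N\big(\eta-\operatorname{cost}(w)\big)\le84\|w\|\eta m\ell_N\Lambda.$$

According to whether or not $\eta<2\operatorname{cost}(w)$, we obtain

$$M\sqrt{N\Lambda}<2\ell_N\Lambda\,m\operatorname{cost}(w)\qquad\text{or}\qquad N\le168\,\ell_N\Lambda\,m\|w\|.\tag{12}$$

This holds for every admissible $w$, so

$$M\sqrt{N\Lambda(N)}\le13\,\ell_N\Lambda(N)\,\mathfrak C.\tag{13}$$

Assume $\mathfrak C<\infty$. Since $\Lambda(N)\le\ell_N\Lambda(2)$ and $\ell_N^3\lesssim\sqrt N$, inequality (13) implies $\sqrt N\lesssim\Lambda(2)\mathfrak C^2$. Hence $\ell_N\lesssim\ell$ and $\Lambda(N)\lesssim L$. Every complete epoch therefore has $M\sqrt{N\Lambda(N)}\lesssim\ell L\mathfrak C$.

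**Step 3: the horizon-free bound.** Every epoch either follows a complete one or has $N\le16/\Delta$. So there is a last epoch, and it satisfies $M\sqrt{N\Lambda(N)}\lesssim\ell L\mathfrak C+M\sqrt{L/\Delta}$. The bounds of Lemma 1(ii) grow geometrically with the epoch. All learning rounds together thus have regret of at most this order.

For the test rounds, take the power of two $n\in[8/\Delta,16/\Delta)$. By Theorem 1(ii), $r_t\le\psi_t\le4\epsilon_k$, and $\psi_t$ is either $0$ or at least $\Delta$. Hence

$$r_t\le\frac4\Delta(\psi_t-4/n)_+^2.$$

By Lemma 2(ii), each level contributes at most $96M^2\Lambda(n)/\Delta$. There are at most $1+\log_2(8/\Delta)\lesssim\ell$ levels, and $\Lambda(n)\lesssim L$. This proves the first bound in (10).

**Step 4: the square-root bound.** By the first claim of Lemma 2, a level in force during rounds $1,\dots,T$ has $2^{k-1}\le T$. The epochs in these rounds therefore have $N\le4T$. By Lemma 1(ii), the learning rounds cost $\lesssim M\sqrt{T\Lambda(4T)}$.

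Now take the power of two $n\in[2T,4T)$. By Lemma 2(ii) and the Cauchy–Schwarz inequality, the test rounds cost at most

$$2+\sqrt{T\,(2+\log_2T)\cdot24M^2\Lambda(4T)}.$$

This proves the second bound. □

**Remark 1.** *The betting test can be dropped in two cases. If $\Delta$ is known, start at the smallest $k$ with $4\epsilon_k<\Delta$, take $N=2^{k+1}$, and never raise $k$. If the optimal item is known to be unique, raise $k$ after each test round with $|S_t|\ge2$. In both cases Theorem 1 persists, and the test rounds cost at most $\sum_k4\epsilon_k=8$. The learning rounds of an epoch also cost at most $N$. Using this in the second case of (12), with the design from Section A.2, gives Corollary 1 at $\rho=1$ without the term $M^2/\Delta$.*

*Proof of Lemma 1.* We use six events, each failing with probability at most $\delta_N$.

For (i), apply (6) to $h_t=(g-g_j^\circ)(x_t)\mathbf 1_{a_t=j}$, with a union bound over $j$ and $g\in\mathcal G_N$. For a least squares fit $g$,

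$$\sum h_t^2\le2\sum h_t\big(y_t-g_j^\circ(x_t)\big)\le2\sum h_t\xi_t+2\le\frac12\sum h_t^2+\Lambda+2.$$

Hence $V_j(g,g_j^\circ)\le2\Lambda+4\le4\Lambda$.

Next let $e_t=\hat f_{a_t}(x_t)-f_{a_t}(x_t)$. In each round, the squared loss of $g_j^\circ$ exceeds that of $f_j$ by at most $2/N$. Summing the forecaster's guarantee over the items gives $\sum(e_t^2-2e_t\xi_t)\le2M\log|\mathcal G_N|+2$. By (6),

$$\sum e_t^2\le4M\log|\mathcal G_N|+4+2\log(1/\delta_N)\le5M\Lambda.\tag{14}$$

We now bound the bonus collected. A *stage* is a maximal period of the epoch in which a given block $I$ is pending with a given level $k_I$. There are at most $m\ell_N$ stages, because $k<\ell_N$. During a stage, $\mathcal T_I$ is fixed.

Since $e^{-z}\le1-z/2$ on $[0,1]$, showing $j\in I$ to $x$ multiplies $\Phi_I$ by at most $1-b_j(x)/2$. The potential starts at no more than $M|\mathcal G_N|^2\le e^{2\Lambda}$. It is at least $e^{-4\Lambda}$ before the last such round of the stage. So the items of $I$ collect a total bonus of at most $12\Lambda+1$ in the stage, and

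$$\sum b_{a_t}(x_t)\le13m\ell_N\Lambda.\tag{15}$$

Let $\bar r_t$, $\bar b_t$ and $\bar e_t$ be the averages of $r_t$, $b_{a_t}(x_t)$ and $e_t^2$ over the draw of $a_t$. Applying the second inequality in (5) to (14) and (15) gives $\sum\bar e_t\le11M\Lambda$ and $\sum\bar b_t\le28m\ell_N\Lambda$. With $v_j=f_j(x_t)+\eta b_j(x_t)$, inequality (7) reads

$$Z_t+\bar r_t\le\eta\bar b_t+\frac{2M}\gamma+\gamma\bar e_t.$$

Summing and using (11), we get

$$\sum(Z_t+\bar r_t)\le(28+2+11)M\sqrt{N\Lambda}=41M\sqrt{N\Lambda}.$$

Both summands on the left are nonnegative. By the first inequality in (5), $\sum r_t\le82M\sqrt{N\Lambda}+\Lambda$. This gives (ii) if $\Lambda\le N$. Otherwise (ii) follows from $\sum r_t\le N$.

Finally, the second inequality in (5), applied to $Z_t/\eta$, gives $\sum E_tZ_t\le82M\sqrt{N\Lambda}+2\eta\Lambda$. With (11) this is (iii). □

*Proof of Lemma 2.* Write the factor in (9) as $1+Y_t$. Then $|Y_t|\le\min\{1/4,\epsilon_k\}$. Since $W$ starts at $1$ and $\tau_k>e$, the first claim follows. Also, $W\le\frac54\tau_k$ throughout level $k$, including its last round.

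Given the past, $C_t$ and $x_t$,

$$EY_t=\frac{z_t\big(f_{i^+}(x_t)-f_{i^-}(x_t)\big)}{4|S_t|},\qquad EY_t^2\le\frac{z_t^2}{8|S_t|}.$$

For (i), modify $W$ by skipping all rounds with $\psi_t>0$. The modified process is a nonnegative martingale, so it reaches $\tau_k$ with probability at most $1/\tau_k$. These probabilities sum to $\delta/4$.

For (ii), fix $n$ and a bettor with $|g_j-f_j|\le1/n$ for all $j$. Whenever $z_t>0$, we have $f_{i^+}(x_t)-f_{i^-}(x_t)\ge z_t$. Since $(1+y)^{-1}\le1-y+\frac43y^2$ for $y\ge-1/4$,

$$E\frac1{1+Y_t}\le1-\frac{z_t^2}{12|S_t|}\le\exp\Big(-\frac{z_t^2}{12M}\Big).$$

So $\exp\big(\sum z_t^2/(12M)\big)/W_{n,\mathbf g}$ is a supermartingale. It stays below $n\tau_k$ except with probability $1/(n\tau_k)$, and these probabilities sum to $\delta/4$ over $n$ and $k$.

We have $W_{n,\mathbf g}\le\frac54\tau_kn|\mathcal G_n|^M$, and $\tau_k\le16n/\delta$ when $n\ge2^{k-1}$. Therefore

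$$\sum z_t^2\le12M\log\Big(\tfrac54\tau_k^2n^2|\mathcal G_n|^M\Big)\le24M^2\Lambda(n).$$

Finally, $g_{i^+}(x_t)-g_{i^-}(x_t)\ge\psi_t-2/n$. So $\psi_t\le4\epsilon_k$ implies $z_t\ge(\psi_t-4/n)_+$. □

### A.2 Proof of Corollaries 1 to 3

If $g,g'$ are in the logistic class, the difference $h$ of their coefficient vectors is $2s$-sparse, and

$$|h^\top x|/\kappa\le|g(x)-g'(x)|\le|h^\top x|/4.\tag{16}$$

In particular, the premise of (3) implies $|h^\top u|>\Gamma_j(u)/4$.

*Proof of Corollary 1.* Since $|h^\top u|\le\sqrt{2s}\|h\|_2$, the premise of (3) implies $\|h\|_2^2>\Delta^2/(32s)$. By (16), the design

$$w_j=\bar w\,\mathbf 1_{\Delta_j\le\rho},\qquad\bar w=\frac{32\kappa^2s}{\lambda(\rho)\Delta^2},$$

is admissible. Hence $\mathfrak C\le M\rho\bar w+M\sqrt{M\bar w}\le2M\rho\bar w+M^2/\rho$. Now use $\rho\ge\Delta$ in (10). □

*Proof of Corollary 2.* Let $J$ be the set of relevant features and put $K'=K+1+2s$. Fix $j$. The function $\Gamma_j$ depends only on $z=x_J$. For $i\ge0$, let $A_i=\{z:2^i\Delta\le\Gamma_j(z)<2^{i+1}\Delta\}$. By [Kiefer and Wolfowitz, 1960], each nonempty $A_i$ carries a probability $\pi_i$ such that

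$$\max_{A_i}\phi^2\le(K+1)\sum_z\pi_i(z)\phi(z)^2\quad\text{for every affine }\phi.$$

For $2s$-sparse $h$, the conditional mean $\phi(z)=E[h^\top x\mid x_J=z]$ is affine. The conditional variance is $v=\|h_{J^c}\|_2^2/4$, and $|h^\top u|\le|\phi(u_J)|+\sqrt{2sv}$. If $u_J\in A_i$, the Cauchy–Schwarz inequality gives

$$(h^\top u)^2\le K'\sum_z\pi_i(z)\,E\big[(h^\top x)^2\mid x_J=z\big].$$

By (16), the design $w_j(x)=16\kappa^2K'2^K\pi_i(x_J)/(2^i\Delta)^2$ for $x_J\in A_i$ is admissible. It has $\operatorname{cost}(w)\le64\kappa^2MK'/\Delta$ and $\|w\|\le16\kappa^2MK'2^K/\Delta^2$. Substitute these in (4) and (10). □

*Proof of Corollary 3.* The difference $g-g'$ has at most $2^{s+1}$ nonzero Fourier–Walsh coefficients. So $(g-g')(u)^2\le2^{s+1}E_P(g-g')^2$ for all $u$. The constant design $w_j=512\cdot2^s/\Delta^2$ is therefore admissible, and $\mathfrak C\lesssim M2^s/\Delta^2+M^2$. □

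### A.3 Proof of Theorems 3 and 4

Consider a logistic instance $\beta=(\beta^1,\dots,\beta^M)$ with a fixed menu, and an algorithm with $\Pr(R_\infty\le\bar R)\ge1-\delta$ on it, where $\delta\le1/4$. Let $n_j(x)$ be the expected number of rounds with $(x_t,a_t)=(x,j)$ and $R_t\le\bar R$. With the convention $0\cdot\infty=0$,

$$\sum_{j,x}n_j(x)\Delta_j(x)\le\bar R.\tag{17}$$

**Lemma 3.** *Let $j$ be suboptimal at a user $u$ with $P(u)>0$. Suppose that replacing $\beta^j$ by $\beta^j+h$ makes $j$ the only optimal item at $u$. If the algorithm has finite total regret with probability at least $1-\delta$ after this change, then*

$$\sum_xn_j(x)(h^\top x)^2\ge2\log(1/\delta).$$

*Proof.* In both instances, let $R_t$ denote the regret computed from the original $\beta$. Stop the record after round $T$, or just before the payoff of the first round with $R_t>\bar R$, whichever comes first. Bernoulli laws whose logits differ by $a$ have relative entropy at most $a^2/8$. By the chain rule, the two laws of the stopped record have relative entropy at most $\frac18\sum_xn_j(x)(h^\top x)^2$.

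Apply the data processing inequality to $\{R_T\le\bar R\}$ and let $T\to\infty$. The limiting event has probability at least $1-\delta$ originally. On it, $j$ is shown to $u$ only finitely often, so its probability after the change is at most $\delta$. The relative entropy is thus at least $(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta$. □

*Proof of Theorem 3.* Throughout, $c_0$ is taken large enough.

**Construction.** Put $\theta=16\Delta\le\rho/4$, $s_0=\lfloor(s-1)/2\rfloor$ and $n=2\lfloor(d-2)/(2s_0)\rfloor\ge\sqrt d$. Arrange $s_0n$ of the coordinates $3,\dots,d$ in an array with $s_0$ rows and $n$ columns. Pair the columns, and write $\bar a$ for the partner of $a$. For a word $v\in\{1,\dots,n\}^{s_0}$, with $\mathbf e$ denoting unit vectors, put

$$h_v=\frac{2\theta}{s_0}\sum_{l\le s_0}(\mathbf e_{l,v_l}-\mathbf e_{l,\bar v_l}),\qquad x^v=\mathbf e_2+\sum_{l\le s_0}\mathbf e_{l,v_l}.$$

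By [Baraniuk et al., 2008, Theorem 5.2], there are $n_0\lesssim s\log d$ vectors $\zeta^i\in\{\pm1\}^{d-2}$ with $n_0^{-1}\sum_i(h^\top\zeta^i)^2\ge\|h\|_2^2/2$ for all $2s$-sparse $h$. Call the $2n_0$ users $(1,0,(\mathbf 1\pm\zeta^i)/2)$ *dense*. Call $v$ *good* if, for every dense user $x$,

$$(h_v^\top x)^2\le\iota:=8\theta^2\log(4n_0)/s_0.\tag{18}$$

For uniform $v$, the quantity $h_v^\top x$ is a sum of $s_0$ independent centered terms bounded by $2\theta/s_0$. It only changes sign when $\zeta^i$ is replaced by $-\zeta^i$. Hoeffding's inequality and a union bound over $i$ show that at least half of all words are good.

The support of any $h_v$ meets that of at most a fraction $2s_0/n$ of all words. So there is a set $\mathcal V_0$ of at least $n/(4s_0)\ge s_0/\Delta$ good words with disjoint supports. Extend it to a maximal set $\mathcal V$ of good words in which any two agree in at most $s_0/4$ places. A word agrees in more places than this with at most $2^{s_0}n^{3s_0/4}$ words. Hence

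$$\log|\mathcal V|\ge\frac{s_0}{10}\log d,\qquad|\mathcal V|\ge4M.\tag{19}$$

Let $P$ be the equal mixture of the uniform distributions on five collections: $\{\mathbf e_1\}$, $\{\mathbf e_2\}$, $\{\mathbf e_1+\mathbf e_i:i\ge3\}$, the dense users, and $\{x^v:v\in\mathcal V\}$. The first three span $\mathbb R^d$. The first, second and fourth give $E_P(h^\top x)^2\ge\|h\|_2^2/40$ for $2s$-sparse $h$.

Users with first coordinate $1$ are of *type I*, and they all satisfy (18) for $v\in\mathcal V$. The users $x^v$ are of *type II*.

The instances are

$$\beta^1=\rho\mathbf e_1,\qquad\beta^j=-\theta\mathbf e_2+h_{v^j}\quad(j\ge2),$$

where $v^j\in\mathcal V\cup\{0\}$ and $h_0=0$. These vectors are $s$-sparse with $\ell_1$ norm at most $2$. All logits lie in $[-1,1]$, where $\frac18\le\sigma'\le\frac14$. For $j\ge2$:

- On type I users, item $j$ has logit in $[-\rho/2,\rho/2]$ and item $1$ has logit $\rho$. The regret of $j$ is at least $\rho/16$.
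- On $x^u$, item $1$ has logit $0$. Item $j$ has logit $\theta$ if $u=v^j$, and logit in $[-3\theta,-\theta/2]$ otherwise.
- On $\mathbf e_2$, items $1$ and $j$ have logits $0$ and $-\theta$ in every instance.

All positive regrets therefore lie in $[\Delta,\rho]$, and $\lambda(\rho)\ge1/40$.

**The term $\log(1/\delta)$.** Start from the instance with all $v^j=0$. Apply Lemma 3 with $h=h_v$, sum over $j\ge2$, and average over $v\in\mathcal V_0$. Disjointness of the supports gives $\sum_{v\in\mathcal V_0}(h_v^\top x)^2\le4\theta^2$ for each type II user $x$. By (17) and (18),

$$2(M-1)\log\frac1\delta\le\frac{16\bar R}\rho\,\iota+\frac{\bar R}\Delta\cdot\frac{4\theta^2}{|\mathcal V_0|}\le\frac{17\bar R\iota}\rho.\tag{20}$$

**The term $s\log d$.** Draw $v^2,\dots,v^M$ independently and uniformly from $\mathcal V$, and put $R'=4\bar R/(M-1)$. We may assume $R'\le s^2\Delta^{-2}\log d$, since otherwise this part of the bound already holds.

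Let $R^{(j)}$ be the total regret of the rounds in which $j$ is shown. Some $j\ge2$ has $E[R^{(j)}\mathbf 1_{R_\infty\le\bar R}]\le\bar R/(M-1)$. By Markov's inequality and (19), the event

$$\{R_\infty\le\bar R,\quad R^{(j)}\le R',\quad v^j\ne v^i\text{ for all }i\ge2,\ i\ne j\}$$

has probability at least $1/4$. Fix the other words so that this remains true on average over $v^j$. Let $\mathbb P_v$ be the law of the history when $v^j=v$.

Put $N_1=\lfloor16R'/\rho\rfloor$ and $N_2=\lfloor R'/\Delta\rfloor+1$. Let $A_v$ be the event that $j$ is shown to $x^v$ within its first $N_2$ type II showings, with at most $N_1$ type I showings of $j$ before this first happens. On the displayed event, $j$ is the only optimal item at $x^v$ and the regret is finite, so $A_v$ holds almost surely. Thus

$$|\mathcal V|^{-1}\sum_v\mathbb P_v(A_v)\ge1/4.\tag{21}$$

We split $A_v$ according to a *hint* $\omega$. For each row $l$, the hint records the index $i_l\le N_2$ of the first type II showing of $j$ whose word $u$ has $u_l\in\{v_l,\bar v_l\}$. It also records which of the two letters occurred. There are at most $(2N_2)^{s_0}$ hints. Call the resulting events $A_{v,\omega}$. The hint and the history determine $v$, so for fixed $\omega$ these events are disjoint.

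For each $\omega$, define an auxiliary law $\mathbb Q_\omega$ that does not depend on $v$. It is the law for $v^j=0$, except at the type II showings of $j$. At the $i$-th such showing, decode the letters of the rows with $i_l\le i$ from $\omega$ and the words shown so far. Then compute the logit of $j$ from $-\theta\mathbf e_2$ and those rows alone.

On $A_{v,\omega}$ the other rows contribute zero, so this logit is the true one. Therefore

$$\mathbb P_v(A_{v,\omega})=E_{\mathbb Q_\omega}\big[\mathcal L_v\mathbf 1_{A_{v,\omega}}\big].$$

Here $\mathcal L_v$ is the likelihood ratio of the type I payoffs of $j$, stopped after $N_1$ of them or at the first showing of $j$ to $x^v$. Under $\mathbb Q_\omega$ these payoffs are fair coins. By (18), each factor has conditional second moment $1+4(\sigma(h_v^\top x)-\frac12)^2\le e^\iota$. So $E_{\mathbb Q_\omega}\mathcal L_v^2\le e^{N_1\iota}$.

Two applications of the Cauchy–Schwarz inequality in (21) give

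$$\frac14\le\frac{e^{N_1\iota/2}}{|\mathcal V|}\sum_\omega\sum_v\sqrt{\mathbb Q_\omega(A_{v,\omega})}\le\frac{(2N_2)^{s_0}e^{N_1\iota/2}}{\sqrt{|\mathcal V|}}.$$

Our bound on $R'$ and the condition on $d$ give $2\log(2N_2)+\log16\le\frac1{20}\log d$. By (19), $N_1\iota\ge\frac{s_0}{20}\log d$. Hence $\bar R\gtrsim M\rho\,s\log d/\iota$.

Combine this with (20) and $\iota\lesssim\Delta^2\log(s\log d)/s$. □

**Remark 2.** *Take $s=3$ in this construction and offer only item $1$ to type I users. The proof of Lemma 3 is unchanged, and the type I term in (20) vanishes. So $\bar R\gtrsim Md\log(1/\delta)/\Delta$ when menus may depend on the current user.*

*Proof of Theorem 4.* Fix $j$ and let $O=\{x:\Delta_j(x)=0\}$. Put

$$Q(h)=\sum_{x\notin O}n_j(x)(h^\top x)^2,\qquad Q_0(h)=\sum_{x\in O}(h^\top x)^2,\qquad a=\frac{2\kappa^2}{\log(1/\delta)}.$$

By (17), $Q$ is finite.

Let $h$ be $2s$-sparse with $Q_0(h)=0$, and let $h^\top u\ne0$, so that $u\notin O$. Rescale $h$ so that $h^\top u=2\kappa\Delta_j(u)$. The logit of $j$ at $u$ is within $\kappa\Delta_j(u)$ of the largest, so Lemma 3 applies and gives $Q(h)\ge2\log(1/\delta)$. By homogeneity, $(h^\top u)^2\le a\,\Gamma_j(u)^2Q(h)$ for all such $h$ and all $u\in\mathcal U$.

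Decompose a general $2s$-sparse $h$ within its support as $h^0+h^1$, where $h^0$ is in the kernel of $Q_0$ on that support and $h^1$ is orthogonal to this kernel. There are finitely many supports, so $\|h^1\|_2^2$ is at most a constant times $Q_0(h)$. Since $Q(h^0)\le2Q(h)+2Q(h^1)$, there is $A<\infty$ such that

$$\frac{(h^\top u)^2}{\Gamma_j(u)^2}\le4aQ(h)+AQ_0(h)\qquad\text{for all }u\text{ and all }2s\text{-sparse }h.$$

Set $w_j(x)=64\kappa^2a\,n_j(x)/P(x)$ outside $O$, and $w_j(x)=16\kappa^2A/P(x)$ on $O$. By (16) this design is admissible. By (17), its cost is at most $64\kappa^2a\bar R=128\kappa^4\bar R/\log(1/\delta)$. □
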